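# Recurrent Averaging Inequalities Are Universal among Linear Time-Invariant Convergence Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded monotone sequence converges. So does a bounded solution of the recurrent averaging inequality (RAI) $y(k+1)\le Wy(k)$, if $W$ is a stochastic matrix whose graph has isolated aperiodic strong components. We ask which other linear inequalities have this effect, and show that in the time-invariant case all of them reduce to RAIs.

Consider a finite system of linear recurrent inequalities with constant real coefficients that has an equilibrium, and discard the inequalities that are strict at some equilibrium. All bounded solutions of the system converge if and only if an injective, possibly non-causal, linear filter converts the remaining inequalities into an RAI of the above kind. Every bounded solution then has finite length. We give an equivalent frequency-domain criterion, which can be checked in polynomial time for rational data. We also characterize the systems all of whose solutions, not assumed bounded, have finite limits. This second property is coNP-hard to decide.

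**Keywords:** Recurrent inequality, consensus, dichotomy, signed network, monotone sequence

## 1. Introduction

Many convergence proofs in multi-agent control and optimization have the same plan. One selects a few scalar quantities, such as the agents' distances to a target, and derives linear inequalities between their successive values. A lemma on real sequences then shows that these quantities converge. Many such lemmas are collected by Franci and Grammatico (2022).

Proskurnikov, Calafiore and Cao (2020) showed that one such lemma serves a variety of multi-agent models. It concerns the *recurrent averaging inequality* (RAI), whose time-invariant form is

$$y(k+1)\le Wy(k),\qquad k=0,1,\ldots,\tag{1}$$

where $W$ is row-stochastic. Each agent may choose any value that does not exceed an average of its neighbors' values. Under connectivity conditions, every solution nevertheless has a limit, possibly $-\infty$. RAIs were applied to positive delay systems and, with time-varying weights, to opinion dynamics and distributed fixed point algorithms.

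### 1.1. Systems of linear recurrent inequalities

The range of these applications suggests a converse question. *Is there a linear convergence lemma that cannot be reduced to an RAI?*

We study this question for the general time-invariant system

$$R_0x(k)+R_1x(k+1)+\dots+R_{d_*}x(k+d_*)\ge b,\qquad k=0,1,\ldots\tag{2}$$

Here $x(k)\in\mathbb R^n$, $R_s\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The coefficients may have any signs, and $m$ is unrelated to $n$. Thus (2) covers negative influence weights, constant delays, momentum terms, two-sided bounds and equations.

In general, (2) has no influence graph and no maximum principle. Its behavior is not determined by characteristic roots either. Section 5.1 gives two similar matrices $A$, with a common positive left eigenvector, only one of which makes all bounded solutions of $x(k+1)\le Ax(k)$ converge.

### 1.2. Contribution and paper organization

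Assume that (2) has a constant solution. Only the inequalities that hold with equality at every constant solution affect the convergence of bounded solutions. Theorem 3 shows that they force convergence exactly when they are equivalent to a convergent RAI restricted to the range of an injective linear filter. It also gives an explicit test and a bound on the length of bounded solutions. Theorem 4 removes the assumption of boundedness, and Theorem 5 compares the complexity of the two problems.

Section 2 fixes the notation, and Section 3 recalls earlier criteria. Section 4 states the new results. Section 5 applies them to networks with negative weights. The theorems are proved in Section 6, and Section 7 concludes.

## 2. Preliminaries and notation

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones and $\mathbf e_j$ for the coordinate vectors. Inequalities between vectors hold entrywise, and those between sequences hold at each $k\ge0$. A strong component of the graph of a stochastic matrix is *isolated* if no arc enters or leaves it.

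The shift and difference operators are

$$(\sigma x)(k)=x(k+1),\qquad(\nabla x)(k)=x(k)-x(k+1).$$

With $R(z)=\sum_sR_sz^s$, system (2) reads $R(\sigma)x\ge b$.

A sequence is *subexponential* if $\|x(k)\|=O(\lambda^k)$ for every $\lambda>1$. A *filter* is a matrix power series $L(z)=\sum_{s\ge0}L_sz^s$ with exponentially decaying real coefficients. It acts on subexponential sequences by $(L(\sigma)x)(k)=\sum_sL_sx(k+s)$. Filters preserve boundedness and subexponential growth, and products of filters act as compositions.

**Assumption 1.** The set of equilibria $E=\{v:R(1)v\ge b\}$ is non-empty.

This is equivalent to the existence of a bounded solution, since every limit point of the Cesàro means of such a solution lies in $E$.

Call a row of (2) *tight* if it holds with equality at every $v\in E$. Let $T(z)$ consist of the tight rows of $R(z)$, and let $m_0$ be its number of rows. If no row is tight, let $T$ be a single zero row. The *tight subsystem* is

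$$\Delta:=T(\sigma)x\ge0.\tag{3}$$

Fix $v^\circ\in E$ at which all non-tight rows are strict. Such a point is obtained by averaging equilibria. Note that $\dim E=\dim\ker T(1)$.

Following Proskurnikov and Cao (2017a), we call a system *dichotomic* if each of its bounded solutions converges.

**Lemma 1.** *Under Assumption 1, system (2) is dichotomic if and only if (3) is. Moreover, $T(1)v\ge0$ implies $T(1)v=0$, and there is a vector $\pi$ with*

$$\pi\ge\mathbf 1,\qquad\pi^\top T(1)=0.\tag{4}$$

*Proof.* If $x$ solves (2) and $v\in E$, then $x-v$ solves (3). If $x$ is a bounded solution of (3), then $v^\circ+\varepsilon x$ solves (2) for small $\varepsilon>0$. This proves the equivalence. For a constant solution $v$ of (3) we get $v^\circ+\varepsilon v\in E$, hence $T(1)v=0$. Stiemke's theorem of the alternative now gives a strictly positive left null vector of $T(1)$, which we rescale. ∎

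Standard facts on linear inequalities and linear programming are used as in Schrijver (1986).

## 3. Convergence of classical recurrent inequalities

### 3.1. Stochastic matrices

**Theorem 1** (Proskurnikov and Cao, 2017a; Proskurnikov et al., 2020). *The RAI (1) is dichotomic if and only if all strong components of the graph of $W$ are isolated and aperiodic. All its bounded solutions converge to multiples of $\mathbf 1$ if and only if $W$ is primitive.*

We call a stochastic matrix with isolated aperiodic strong components *admissible*. A continuous-time version of Theorem 1 is due to Proskurnikov and Cao (2017b).

### 3.2. Scalar inequalities and related problems

**Theorem 2** (Copson, 1970). *Let $a_1,\dots,a_d>0$ have sum $1$. Then the scalar inequality $x(k+d)\le\sum_{s=1}^da_sx(k+d-s)$ is dichotomic.*

Borwein (1972) and Russell (1974) replaced positivity of the coefficients by conditions on the zeros of the characteristic function. These results concern one inequality for one sequence, whereas Theorem 1 needs non-negative weights. We know of no earlier dichotomy criterion for the general system (2).

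Eigenvalue methods for set-valued linear dynamics go back at least to the controllability theory of Aubin, Frankowska and Olech (1986). In program verification, first-order systems (2) are called linear constraint loops. Their termination over the reals was recently shown to be decidable (arXiv:2612.11770) and coNP-complete (arXiv:2612.20477). Termination concerns the existence of an infinite solution. Under Assumption 1 such solutions exist, and our question is how they behave.

## 4. New results: universality of RAIs

Assumption 1 is in force throughout this section.

### 4.1. Bounded solutions

**Definition 1.** An *averaging representation* of (3) consists of an admissible $N\times N$ matrix $W$, an $N\times n$ filter $L$ and a constant matrix $C$ with $CL(z)=I$, such that for every bounded sequence $x$

$$x\text{ solves (3)}\quad\Longleftrightarrow\quad y=L(\sigma)x\text{ solves (1)}.$$

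The same $W$, $L$ and $C$ serve all solutions. The original variables are fixed linear combinations $x(k)=Cy(k)$ of the opinions of $N$ auxiliary agents. The filter may use future values of $x$, and the RAI may have further solutions outside its range.

We need two conditions on the tight rows.

**(A)** $T(\lambda)$ has rank $n$ for every complex $\lambda\ne1$ with $|\lambda|=1$.

**(B)** There is $c\in\mathbb R^n$ such that, for all real $\lambda<1$ sufficiently close to $1$,

$$T(\lambda)v\ge0\quad\Longrightarrow\quad c^\top v\ge\|v\|.$$

Condition (A) excludes harmonic oscillations. Condition (B) requires all slowly decaying geometric solutions $\lambda^kv$ to lie in one closed convex cone that contains no line. If (B) fails, these solutions can be superposed into an oscillation that slows down but never stops.

**Theorem 3.** *The following statements are equivalent.*

1. *System (2) is dichotomic.*
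2. *Conditions (A) and (B) hold.*
3. *The tight subsystem (3) has an averaging representation.*
4. *There is a constant $K$ such that every bounded solution of (2) satisfies*
$$\sum_{k=0}^\infty\|x(k+1)-x(k)\|\le K\sup_{k,s}\|x(k)-x(s)\|.\tag{5}$$

*If they hold, the least possible number of strong components in a representation is $\max(1,\dim E)$.*

In particular, if all bounded solutions of (2) reach consensus, then $\dim E\le1$ and $W$ can be chosen primitive.

### 4.2. Releasing the assumption of boundedness

The next two conditions involve all rows of (2).

**(C)** $R(\lambda)$ has rank $n$ for every complex $\lambda$ with $|\lambda|>1$. For real $\lambda>1$, the inequality $R(\lambda)v\ge0$ implies $v=0$.

**(D)** System (2) has no solution $v_0+kv$ with $v\ne0$.

**Theorem 4.** *Every solution of (2) has a finite limit if and only if (A), (B), (C) and (D) hold.*

Thus a dichotomic system that has an unbounded solution has one of the form $v_0+\operatorname{Re}(\lambda^kv)$ or $v_0+kv$.

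**Theorem 5.** *Let $R_0,\dots,R_{d_*}$ and $b$ be rational and listed explicitly. Dichotomy of (2) is decidable in polynomial time. Deciding whether every solution has a finite limit is coNP-hard, even for dichotomic systems with $d_*=1$ and $b=0$.*

### 4.3. Discussion

*Condition (B) does not follow from (A).* For integers $r,s\ge1$, consider the two inequalities $|\nabla^rx_1|\le\nabla^sx_2$. Both are tight, and (A) holds. The cone in (B) is $v_2\ge(1-\lambda)^{r-s}|v_1|$. Hence the system is dichotomic exactly when $r\le s$.

*Networks of unbounded size are needed.* Let $U$ be a plane rotation of infinite order, through an angle $\varphi$, and let $0<r<1$. Write $x(k+1)=rUx(k)$ as four inequalities. Both $x$ and $-x$ are solutions, so any representation satisfies $\sigma y=Wy$ along them. Hence $re^{\mathrm i\varphi}$ is an eigenvalue of $W$. In particular, monotone sequences ($W=I$) do not suffice. If $N$ stayed bounded along a sequence $r\to1$, some stochastic matrix would have the eigenvalue $e^{\mathrm i\varphi}$. This is impossible, since its unimodular eigenvalues are roots of unity.

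*Linearity cannot be weakened to convexity.* Every bounded solution of $x_1(k)^2\le x_2(k)-x_2(k+1)$ converges. One of them has $x_1(k)=(-1)^k/(k+1)$, and its length is infinite.

## 5. Applications

### 5.1. Networks with negative weights

Suppose that each agent obeys one homogeneous inequality, so that $m=n$ and $b=0$. If $\det R\not\equiv0$, expand the $i$th column of $R(z)^{-1}$ in increasing powers of $1-z$. Let $g_i$ be its first non-zero coefficient.

**Corollary 1.** *Such a system is dichotomic if and only if*

1. *$\pi^\top R(1)=0$ for some strictly positive vector $\pi$;*
2. *$\det R$ has no root on the unit circle other than $1$;*
3. *$0\notin\operatorname{conv}\{g_1,\dots,g_n\}$.*

*The third condition follows from the first two if $n=1$, or if $1$ is a simple root of $\det R$.*

*Proof.* Condition (A) requires all $n$ rows to be tight. By Stiemke's theorem, this is the first condition. Given that, (A) is the second condition.

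For $\lambda<1$ near $1$, the cone in (B) is generated by positive multiples $g_i(\lambda)$ of the columns of $R(\lambda)^{-1}$, chosen so that $g_i(\lambda)\to g_i$. Hence (B) gives $c^\top g_i>0$ for all $i$, which implies the third condition. Conversely, that condition provides $c$ with $c^\top g_i>\|g_i\|$ for all $i$. The same then holds for $g_i(\lambda)$, and the triangle inequality gives (B).

The case $n=1$ is clear. At a simple root, $\operatorname{adj}R(1)$ is non-zero and its rows are multiples of $\pi^\top$. All $g_i$ are then positive multiples of one non-zero vector. ∎

Consider $x(k+1)\le Ax(k)$ with an arbitrary real matrix $A$, and suppose that the first condition holds. Let $\Pi$ be the spectral projector of $A$ for the eigenvalue $1$. Then $\pi^\top\Pi\mathbf e_i=\pi_i>0$, and

$$(A-zI)^{-1}=\sum_{s=0}^{n-1}(1-z)^{-s-1}(I-A)^s\Pi+O(1)\qquad(z\to1).$$

So $g_i$ is the last non-zero vector among $(I-A)^s\Pi\mathbf e_i$, $s\ge0$. If the eigenvalue $1$ is semisimple, then $\pi^\top g_i>0$ and the third condition is automatic. This is why it does not appear in Theorem 1.

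It can fail in the presence of Jordan blocks. Let $a=(1,1,-2)^\top$ and

$$A_1=I+a\,(1,1,1),\qquad A_2=I+a\,(1,-1,0).$$

These matrices are similar, have $1$ as their only eigenvalue, and satisfy $\mathbf 1^\top A_j=\mathbf 1^\top$. For $A_1$ all $g_i$ equal $-a$, so the inequality is dichotomic. For $A_2$ we have $g_1=-g_2$, so it is not.

### 5.2. Averaging with momentum

Let $W$ be symmetric, stochastic and primitive, and let $0\le\beta<1$. Consider

$$0\le x(k),\qquad x(k+2)\le(1+\beta)Wx(k+1)-\beta x(k).\tag{6}$$

The equilibria are the non-negative multiples of $\mathbf 1$, and the tight rows form the second group. Up to sign, its determinant is the product of $z^2-(1+\beta)\omega z+\beta$ over the eigenvalues $\omega$ of $W$. It has a simple root at $1$, and all other roots lie inside the unit circle. By Corollary 1 and Lemma 1, system (6) is dichotomic.

The rows $x\ge0$ give the rank condition in (C). The sum $S=\mathbf 1^\top x$ obeys $S(k+2)-S(k+1)\le\beta\,(S(k+1)-S(k))$. This excludes non-negative solutions that grow geometrically or linearly, so (C) and (D) hold. By Theorems 3 and 4, every solution of (6) reaches consensus along a path of finite length. For $n=1$ this is the error-free case of a lemma of Alvarez and Attouch (2001).

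## 6. Proofs of the technical results

### 6.1. Preliminary results

The first lemma is a standard device of asymptotic linear programming (Jeroslow, 1973).

**Lemma 2.** *Let $A(z)$ be a polynomial matrix, $a(z)$ a polynomial row, and $\bar\lambda\in\{1,+\infty\}$. Suppose that $A(\lambda)v\ge0$ implies $a(\lambda)v\ge0$ for all $\lambda$ in a left neighborhood of $\bar\lambda$. Then $a=YA$ for a row $Y$ of rational functions that are non-negative in a left neighborhood of $\bar\lambda$.*

*Proof.* By the theorems of Farkas and Carathéodory, $a(\lambda)$ is a non-negative combination of linearly independent rows of $A(\lambda)$. Along some sequence $\lambda_t\uparrow\bar\lambda$, the same rows and the same non-singular square submatrix can be used. Cramer's rule gives a rational row $Y$ with $a=YA$ and $Y\ge0$ at every $\lambda_t$. The identity therefore holds for all $z$. Each entry of $Y$ has constant sign in a left neighborhood of $\bar\lambda$. ∎

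The next lemma lowers the order of a difference equation with sign-constrained inputs.

**Lemma 3.** *Let $\delta_i$ be finitely many non-negative sequences tending to zero, and let $P_i$ be polynomials that are non-negative in a left neighborhood of $1$. Suppose that $r\ge1$,*

$$\nabla^r\phi=\sum_iP_i(\sigma)\delta_i,$$

*and none of the sequences $\nabla^j\phi$, $j\ge0$, tends to $+\infty$ or $-\infty$. Define $h_i(s)$ by $P_i(z)/(1-z)^{r-1}=\sum_sh_i(s)z^s$. Then $h_i(s)\ge0$ for all large $s$, and*

$$\nabla\phi(k)=\sum_i\sum_{s\ge0}h_i(s)\,\delta_i(k+s),\tag{7}$$

*where the series converge absolutely.*

*Proof.* The function $P_i/(1-z)^{r-1}$ is either a polynomial or has a pole at $1$ whose leading coefficient in powers of $1-z$ is positive. In both cases $h_i$ is eventually non-negative.

We prove (7) by induction on $r$. The case $r=1$ is the hypothesis. Let $r\ge2$ and $J=\{i:P_i(1)>0\}$. Summing the equation gives

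$$-\nabla^{r-1}\phi(k)=\sum_{i\in J}P_i(1)\sum_{s<k}\delta_i(s)+O(1).$$

Hence $\delta_i$ is summable for $i\in J$. Define

$$\begin{aligned}\tilde\delta_i(k)&=\textstyle\sum_{s\ge k}\delta_i(s),&\tilde P_i&=P_i&&(i\in J),\\ \tilde\delta_i(k)&=\delta_i(k),&\tilde P_i&=P_i/(1-z)&&(i\notin J).\end{aligned}$$

These sequences and polynomials satisfy the same assumptions as $\delta_i$ and $P_i$. The sequence $\nabla^{r-1}\phi-\sum_i\tilde P_i(\sigma)\tilde\delta_i$ is annihilated by $\nabla$, so it is constant. The constant equals $\lim\nabla^{r-1}\phi$. It is zero, since otherwise $\nabla^{r-2}\phi$ would tend to $\pm\infty$.

The induction hypothesis gives (7) with $\tilde\delta_i$ and the coefficients $\tilde h_i$ of $\tilde P_i/(1-z)^{r-2}$. For $i\notin J$ we have $\tilde h_i=h_i$. For $i\in J$ we have $h_i(s)=\tilde h_i(0)+\dots+\tilde h_i(s)$, and Fubini's theorem completes the step. ∎

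Call $x$ *tame* if it is subexponential and no sequence $f(\sigma)x$, with $f$ a polynomial row, tends to $\pm\infty$. Bounded sequences are tame. The larger class is needed for Theorem 4. Put $n_0=\max(1,\dim E)$.

**Lemma 4.** *Let (B) hold. There are a polynomial $q$ with $q(1)>0$ and a polynomial $n_0\times n$ matrix $M$ with $\ker M(1)\cap\ker T(1)=\{0\}$ that have the following property. For every tame solution of (3), the entries of $\mu=M(\sigma)x$ satisfy*

$$\nabla\mu_j\ge\|\nabla q(\sigma)x\|+\|\Delta\|.\tag{8}$$

*Proof.* By (4), $\pi^\top T(z)=(1-z)\ell(z)$ for a polynomial row $\ell$. Thus $\nabla\ell(\sigma)x=\pi^\top\Delta\ge\sum_i\Delta_i$. The sequence $\ell(\sigma)x$ is non-increasing, and it is bounded by tameness. Hence $\Delta\to0$.

By (B), Lemma 2 applies to $T$ and each of the $2n$ rows $(c\pm\mathbf e_j)^\top$. Choose a common denominator $(1-z)^rq(z)$ of the resulting rational functions, with $r\ge1$ and $q(1)>0$. Then

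$$(1-z)^rq(z)(c\pm\mathbf e_j)^\top=P^{\pm j}(z)T(z),$$

where the polynomial rows $P^{\pm j}$ are non-negative in a left neighborhood of $1$.

Apply Lemma 3 to $\phi=q(\sigma)(c\pm\mathbf e_j)^\top x$ and $\delta_i=\Delta_i$. The finitely many kernels in (7) do not depend on $x$. Choose $s_0$ and $\gamma\ge0$ such that they are all non-negative for $s\ge s_0$ and at least $-\gamma$ for $s<s_0$. Then

$$\nabla q(\sigma)(c\pm\mathbf e_j)^\top x\ge-\gamma\sum_{s<s_0}\sigma^s\nabla\ell(\sigma)x.$$

Consequently, the row $f_0=q\,c^\top+\bigl(1+\gamma\sum_{s<s_0}z^s\bigr)\ell$ satisfies

$$\nabla f_0(\sigma)x\ge\|\nabla q(\sigma)x\|+\|\Delta\|.$$

So does every row $2f_0+q\,a^\top$ with $\|a\|_1\le1$. The values of these rows at $z=1$ fill a set with non-empty interior. Since $\dim\ker T(1)\le n_0$, some $n_0$ of these values have no common non-zero null vector in $\ker T(1)$. Take the corresponding rows to form $M$. ∎

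The last lemma is the classical invariant polytope construction (Dmitriev and Dynkin, 1946), familiar from positive realization theory (Benvenuti and Farina, 2004).

**Lemma 5.** *If a real square matrix $F$ has spectral radius less than $1$, there are finitely many rows $H_a$ whose convex hull contains the origin and all rows $H_aF$ in its interior.*

*Proof.* Choose a norm on rows in which right multiplication by $F$ has operator norm at most $\gamma<1$. Take the vertices of a polytope that lies in the unit ball and contains the closed ball of radius $\gamma$ in its interior. ∎

### 6.2. Proof of Theorem 3

**Implication 1 ⇒ 2.** By Lemma 1, system (3) is dichotomic. Suppose that $T(\lambda)v=0$ with $v\ne0$, $|\lambda|=1$ and $\lambda\ne1$. The real and imaginary parts of $\lambda^kv$ are bounded solutions, and they cannot both converge. This proves (A).

Let $\Gamma$ be the compact set of all limits of unit vectors $v_t$ such that $T(\lambda_t)v_t\ge0$ for some $\lambda_t\uparrow1$. If $0\notin\operatorname{conv}\Gamma$, there is $c$ with $c^\top u>1$ on $\Gamma$, and (B) follows by compactness.

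Suppose instead that $0\in\operatorname{conv}\Gamma$. Then there is a periodic sequence $u_1,u_2,\ldots$ of positive multiples of elements of $\Gamma$ whose sum over a period is zero. The partial sums $S_j=u_1+\dots+u_j$ are periodic and not constant. Since $T(1)u_j\ge0$, Lemma 1 gives $T(1)u_j=0$.

Start from $\lambda_0=0$ and $k_0=1$. For $j=1,2,\ldots$, choose first $\lambda_j\in(\lambda_{j-1},1)$ and $v_j$, and then an integer $k_j>k_{j-1}$, so that

$$T(\lambda_j)v_j\ge0,\quad\|v_j-u_j\|\le2^{-j},\quad\lambda_j^{k_{j-1}}\ge1-2^{-j},\quad\lambda_j^{k_j}\le2^{-j}.$$

As $1-\lambda_j\le2^{-j}$, the series

$$x(k)=\sum_{j\ge1}(\lambda_j^kv_j-u_j)$$

converges absolutely for each $k$. Every term solves (3), hence so does $x$. Summation by parts gives

$$x(k)=\sum_j\lambda_j^k(v_j-u_j)-\sum_j(\lambda_{j+1}^k-\lambda_j^k)S_j.$$

The first sum tends to zero as $k\to\infty$. The coefficients in the second sum are non-negative with total at most $1$, so $x$ is bounded. At $k=k_j$, the $j$th coefficient is at least $1-2^{1-j}$. Therefore $x(k_j)+S_j\to0$, and $x$ does not converge. This contradiction proves (B).

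**Implication 2 ⇒ 3.** Every sequence constructed below is the image of $x$ under a fixed filter. The identities hold for all subexponential $x$, and the estimates hold for all tame solutions of (3).

*Step 1: a dominating sequence.* Take $q$, $M$ and $\mu$ from Lemma 4. Let $g$ be the monic greatest common divisor of $q$ and all $n\times n$ minors of $T$. By (A) and $q(1)\ne0$, it has no root on the unit circle.

Write $zg(z)=g_-(z)g_+(z)$, where the monic real polynomials $g_-$ and $g_+$ have their roots inside and outside the circle, respectively. Put $d=\deg g_-\ge1$. Bézout's identity and the adjugate formula give a polynomial $a$ and a polynomial matrix $Q$ with $g_-g_+I=aqI+QT$. Hence

$$\nabla g_-(\sigma)x=\frac{a}{g_+}(\sigma)\,\nabla q(\sigma)x+\frac{(1-z)Q}{g_+}(\sigma)\,\Delta.\tag{9}$$

Choose $\theta\in(0,1)$ such that both filters on the right have coefficients $O(\theta^s)$. Define

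$$\nu=(1-\theta\sigma)^{-1}\mu_1,\qquad\rho=\nabla\nu=\sum_{s\ge0}\theta^s\sigma^s\nabla\mu_1\ge0.$$

Write $O(\rho)$ for a sequence whose norm is at most a constant times $\rho(k)$, with a constant independent of $k$ and of the solution. Since $\sigma\rho\le\rho/\theta$, polynomial filters preserve this class. By (8) and (9),

$$\Delta=O(\rho),\qquad\nabla g_-(\sigma)x=O(\rho).\tag{10}$$

*Step 2: a stable recursion.* The kernels of $M(1)$ and $T(1)$ meet only at zero. So $B_1M(1)+B_2T(1)=I$ for some constant matrices $B_1,B_2$, and

$$I-B_1M(z)=B_2T(z)+(1-z)B_3(z)$$

for a polynomial matrix $B_3$. By (10), the sequence $\xi=x-B_1\mu$ satisfies $g_-(\sigma)\xi=O(\rho)$. Stack $\xi,\sigma\xi,\dots,\sigma^{d-1}\xi$ and $\rho$ into a column $\zeta$. Then

$$\sigma\zeta=F\zeta+\omega,\qquad\omega=O(\rho),\tag{11}$$

where $F$ is the direct sum of the block companion matrix of $g_-$ and the scalar $0$. Its spectral radius is less than $1$.

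*Step 3: the network.* Take the rows $H_a$ from Lemma 5 and a number $\kappa>0$. Let $y$ consist of four groups of opinions:

$$y_a=\kappa\nu+H_a\zeta,\qquad y'_i=\kappa\nu,\qquad y''_i=\kappa\sigma\nu+\Delta_i,\qquad\mu_j.$$

Here $1\le i\le m_0$ and $2\le j\le n_0$.

An interior point of the convex hull of a finite list of points is a convex combination of all of them with strictly positive coefficients. Hence there are positive numbers $w_{aa'}$, $w'_{ai}$ and $w''_a$ with

$$\begin{aligned}\sum_{a'}w_{aa'}H_{a'}&=H_aF,&\sum_{a'}w_{aa'}+\sum_iw'_{ai}&=1,\\ \sum_aw''_aH_a&=0,&\sum_aw''_a&=1.\end{aligned}$$

The middle column of the following table defines a stochastic matrix $W$. The last column lists the entries of $Wy-\sigma y$.

| Agent | Average used | Residual |
|---|---|---|
| $y_a$ | $\sum_{a'}w_{aa'}y_{a'}+\sum_iw'_{ai}y'_i$ | $\kappa\rho-H_a\omega$ |
| $y'_i$ | $y''_i$ | $\Delta_i$ |
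| $y''_i$ | $\sum_aw''_ay_a$ | $\kappa\rho+\kappa\sigma\rho-\sigma\Delta_i$ |
| $\mu_j$ | $\mu_j$ | $\nabla\mu_j$ |

The first three groups form one isolated strong component, which contains self-arcs. Each $\mu_j$ is an isolated node with a self-arc. So $W$ is admissible and has $n_0$ components.

By (8), (10) and (11), a sufficiently large $\kappa$ makes all residuals non-negative for every tame solution of (3). Conversely, if $y$ solves (1), the second line of the table gives (3).

It remains to recover $x(k)$ from $y(k)$ by a constant matrix. We have $\nu=y'_1/\kappa$ and $H_a\zeta=y_a-y'_1$. The rows $H_a$ span the whole space, so these values determine $\zeta$, and with it $\xi$ and $\rho$. Finally,

$$\mu_1=(1-\theta)\nu+\theta\rho,\qquad x=\xi+B_1\mu.$$

These identities hold for every bounded $x$, so they define $C$ with $CL(z)=I$.

**Implication 3 ⇒ 4.** Let $x$ be a bounded solution of (2), let $v\in E$, and put $y=L(\sigma)(x-v)$. Then $D=Wy-\sigma y\ge0$.

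An admissible matrix is a direct sum of primitive stochastic matrices. Thus $p^\top W=p^\top$ for a strictly positive vector $p$, and $\sum_k\|(I-W)W^k\|<\infty$. Since $p^\top D=\nabla p^\top y$, the sum $\sum_k\|D(k)\|$ is at most a constant times $\sup_k\|y(k)\|$. Also,

$$\nabla y(k)=(I-W)W^ky(0)-\sum_{s<k}(I-W)W^{k-1-s}D(s)+D(k).$$

Summing the norms and using $\nabla x=C\nabla y$, we obtain $\sum_k\|\nabla x(k)\|\le K\sup_k\|x(k)-v\|$, where $K$ depends only on the representation. In particular, $x$ converges. Its limit belongs to $E$, and taking it as $v$ gives (5).

**Implication 4 ⇒ 1** is immediate.

**Number of components.** Consider any representation. If $v\in\ker T(1)$, both $v$ and $-v$ solve (3), so $L(1)v\in\ker(I-W)$. The map $L(1)$ is injective, and $\dim\ker(I-W)$ is the number of strong components. This number is therefore at least $n_0$, and Step 3 attains it. ∎

**Remark 1.** Under (A) and (B), every tame solution of (3) converges. Indeed, each $\mu_j$ is non-increasing and does not tend to $-\infty$, so $\mu$ converges. Then $\rho\to0$, and (11) gives $\zeta\to0$. Hence $x=\xi+B_1\mu$ converges.

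### 6.3. Proof of Theorem 4

Conditions (A) and (B) are necessary by Theorem 3, and (D) is clearly necessary. If (C) fails for some $\lambda$ and $v\ne0$, adding the real or the imaginary part of $\lambda^kv$ to $v^\circ$ gives an unbounded solution.

For sufficiency, translate so that $v^\circ=0$. Then $b_i=0$ for tight rows and $b_i<0$ for the others. Let $x$ solve (2), and put $D=R(\sigma)x-b\ge0$. Since $x$ also solves (3), by Remark 1 it suffices to prove that $x$ is tame. We use the following fact about polynomial rows $p$:

$$p(z)R(z)\equiv0\quad\Longrightarrow\quad p(\sigma)D=-p(1)b.\tag{12}$$

*Step 1: $D$ grows at most exponentially.* By (C), Lemma 2 applies at $+\infty$ to $R$ and the row $-\mathbf 1^\top R$. It gives $(Y+\mathbf 1^\top)R=0$ with $Y(\lambda)\ge0$ for large $\lambda$. Clearing denominators, we obtain $p$ as in (12) whose entries have positive leading coefficients.

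Let $d_i=\deg p_i$ and $G(k)=1+\sum_i\sum_{s<k+d_i}D_i(s)$. Then (12) yields

$$G(k+1)-G(k)=\sum_iD_i(k+d_i)\le KG(k)$$

for a constant $K$. Hence $\lambda_*=\limsup_k\|D(k)\|^{1/k}$ is finite.

*Step 2: $x$ is subexponential.* The argument is a variant of Pringsheim's principle for series with non-negative coefficients. Suppose that $\lambda_*>1$. By (C) and Stiemke's theorem, $R(\lambda_*)$ has a left inverse $S$ and a strictly positive left null row $\bar p$. The polynomial row

$$p(z)=\bar p\,\bigl[\det(SR(z))\,I-R(z)\operatorname{adj}(SR(z))\,S\bigr]$$

satisfies $pR\equiv0$ and $p(\lambda_*)=\bar p$. Write $p_i(z)=\sum_{s=0}^rp_{is}z^s$. By continuity, there are $1<\alpha<\lambda_*<\beta$ and $\gamma>0$ such that $\sum_sp_{is}t_s\ge\gamma$ for all $i$ whenever $t_s\in[\alpha^s,\beta^s]$.

For $\varepsilon>0$ put $\tau(k)=(\alpha^k+\varepsilon\beta^k)^{-1}$. Then $\tau(k-s)/\tau(k)\in[\alpha^s,\beta^s]$. Multiply the identity in (12) at time $k$ by $\tau(k)$ and sum over $k$. The series converge absolutely because $\beta>\lambda_*$.

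For $k\ge r$, the coefficient of $D_i(k)$ in this sum is at least $\gamma\tau(k)$. The remaining terms and the right-hand side are bounded independently of $\varepsilon$, since $\tau(k)\le\alpha^{-k}$. Letting $\varepsilon\to0$ gives $\sum_k\alpha^{-k}\|D(k)\|<\infty$, contrary to $\alpha<\lambda_*$.

Thus $R(\sigma)x$ is subexponential. Let $g$ now denote the greatest common divisor of the $n\times n$ minors of $R$. The matrix $gI$ is a polynomial left multiple of $R$, so $g(\sigma)x$ is subexponential. By (C), all roots of $g$ lie in the closed unit disc. Solving this recursion forward shows that $x$ is subexponential.

*Step 3: $x$ is tame.* For $\lambda>1$ consider the Abel mean

$$\hat x(\lambda)=(\lambda-1)\sum_{k\ge0}\lambda^{-k-1}x(k).$$

The Abel mean of $\sigma x$ is $\lambda\hat x(\lambda)-(\lambda-1)x(0)$. So for polynomial $f$, the Abel mean of $f(\sigma)x$ is $f(\lambda)\hat x(\lambda)+O(\lambda-1)$ as $\lambda\downarrow1$. In particular,

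$$R(\lambda)\hat x(\lambda)\ge b-O(\lambda-1).\tag{13}$$

Suppose that $\|\hat x(\lambda_t)\|\to\infty$ for some $\lambda_t\downarrow1$. We may assume that $v_t=\hat x(\lambda_t)/\|\hat x(\lambda_t)\|$ tends to a unit vector $v$. Then (13) gives $R(1)v\ge0$. On the tight rows, where $b_i=0$, it gives more:

$$T(1)\frac{v_t}{\lambda_t-1}+T'(1)v\ge-o(1).$$

The cone $\operatorname{range}T(1)+\mathbb R_+^{m_0}$ is finitely generated, hence closed. So $T(1)u+T'(1)v\ge0$ for some $u$. Since

$$R(\sigma)(u+kv)=R(1)u+R'(1)v+kR(1)v,$$

the sequence $\varepsilon(u+kv)$ solves (2) for small $\varepsilon>0$. This contradicts (D).

The Abel means of $x$, and hence of every $f(\sigma)x$, therefore stay bounded as $\lambda\downarrow1$. No such sequence can tend to $\pm\infty$, so $x$ is tame. ∎

### 6.4. Proof of Theorem 5

*The algorithm.* The tight rows are found by $m$ linear programs. The Laurent polynomial $\det(T(1/z)^\top T(z))$ is invariant under $z\mapsto1/z$, so it equals $\chi(z+1/z)$ for a polynomial $\chi$. Condition (A) says that $\chi$ has no zero in $[-2,2)$. Interpolation and Sturm's method check this in polynomial time.

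For (B), minimize $\|c\|_1$ subject to each $(c\pm\mathbf e_j)^\top$ being a non-negative combination of the rows of $T(1-\varepsilon)$. Write this as a linear program in standard form whose data are integer polynomials in $\varepsilon$.

Consider the constraint matrix bordered by the costs and the right-hand side. All its minors have polynomially bounded degree and coefficient bit size. Cauchy's root bound gives a rational $\varepsilon_0>0$ of polynomial bit size such that every minor has constant sign on $(0,\varepsilon_0]$. Feasibility and optimality of bases are therefore constant on this interval.

Solve the program at $\varepsilon_0$. If it is infeasible, (B) fails by Farkas' lemma. Otherwise, an optimal basis and Cramer's rule give an optimal $c(\varepsilon)$ as a rational function. If it has a pole at $0$, no fixed $c$ is feasible for all small $\varepsilon$, and (B) fails. If it has no pole, (B) holds with $2c(0)$.

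*Hardness.* We adapt a construction of Pardalos and Vavasis (1991). Consider a subset sum instance $\sum_{i=1}^ra_i\xi_i=a_0$ with $\xi_i\in\{0,1\}$. Impose this equation on real variables, together with $u_0=s_0=0$ and, for $1\le i\le r$,

$$\begin{gathered}0\le\xi_i\le1,\qquad\max(0,u_{i-1}+\xi_i-1)\le\eta_i\le1,\\5u_i=u_{i-1}+4\xi_i,\qquad25s_i=s_{i-1}+8\eta_i+16\xi_i.\end{gathered}$$

These constraints define a polytope on which $u_i\in[0,1]$. For $u,\xi\in[0,1]$,

$$u\xi-\max(0,u+\xi-1)=\min\bigl(u\xi,(1-u)(1-\xi)\bigr)\le\xi(1-\xi).$$

Hence

$$25(s_i-u_i^2)\ge s_{i-1}-u_{i-1}^2+8\xi_i(1-\xi_i),$$

with equality if $\xi_i$ is binary and $\eta_i$ is minimal. So the polytope has a point with $s_r\le u_r^2$ exactly when the instance is solvable.

Homogenize the constraints with a new variable $t\ge0$, impose them at every time $k$, and add

$$t(k+1)=2t(k)+u_r(k),\qquad s_r(k)\le u_r(k+1)-2u_r(k).$$

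Here $t(k+1)\ge2t(k)$, and $t(k)=0$ forces all variables to vanish at time $k$. Thus every non-zero solution grows exponentially. The system is dichotomic and satisfies (D). The constraints that involve a single time instant already have full column rank.

A non-zero geometric solution with real ratio $\lambda>1$, normalized by $t(0)=1$, is precisely a point of the polytope with $\lambda=2+u_r$ and $s_r\le u_r^2$. By Theorem 4, all solutions have finite limits exactly when the instance is unsolvable. ∎

## 7. Conclusions and Perspectives

For finite systems of linear time-invariant inequalities with an equilibrium, averaging accounts for all convergence of bounded solutions. Whenever such a system is dichotomic, its tight part is an RAI in suitable variables. Consequently, these inequalities cannot force convergence without also forcing finite length.

The results do not cover time-varying coefficients or infinite limits, both of which are allowed by Proskurnikov et al. (2020). It would be interesting to know whether their reciprocal time-varying RAIs are universal for a natural class of switched inequalities. Determining the least number of agents in an averaging representation is another open problem.
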